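# How many step sizes does Random walk Metropolis need on a rough target?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$-dimensional product targets whose marginal is a standard Normal density perturbed, at the level of the potential, by a path of fractional Brownian motion with Hurst exponent $H$. Vogrinc and Kendall found that the expected squared jump distance of Random walk Metropolis is then optimised by proposal variances of order $n^{-1/H}$. We ask whether the chain can converge at this rate. With one proposal variance it cannot: the spectral gap at that scaling is $\exp(-\Theta(\sqrt{n\log n}))$, and the best possible gap has order $(n^{-2}\log n)^{1/H}$. A random choice between two variances gives a gap of order $n^{-1/H}$, which no mixture of variances improves. For $\chi^2$ mixing from a cold start we find the optimal exponent for every number of variances. Two variances never give mixing time $n^{1/H+o(1)}$, three do so exactly when $H\le(\sqrt5-1)/2$, and the number required diverges as $H\to1$.

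## 1 Introduction

Users of Markov chain Monte Carlo commonly tune Random walk Metropolis (RWM) by adjusting one step size until a prescribed fraction of proposals is accepted. The justification comes from optimal scaling theory for product targets. For smooth marginals, Roberts, Gelman and Gilks (1997) showed that the proposal variance should be of order $n^{-1}$ in dimension $n$, with acceptance rate $0.234$. This is a calculation about typical states. Nevertheless, for smooth strongly log-concave targets the same scaling also gives the optimal order of the spectral gap (Andrieu et al., 2024).

Vogrinc and Kendall (2021) constructed rough product targets for which the Expected Squared Jump Distance (ESJD) is instead optimised by variances of order $n^{-1/H}$, with lower acceptance rates. In their simulations the optimally tuned chain sometimes rejects hundreds of proposals in a row. A fractional Brownian path has peaks at every length scale, so that every step size has traps of its own. This suggests a question: *how many different step sizes must RWM use in order to converge at the rate indicated by ESJD?*

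In summary, one step size is not enough, since the best relaxation time is then roughly the square of $n^{1/H}$. Two are enough for the spectral gap. From a cold start at least three are needed, and we determine the exact number as a function of $H$.

Several ingredients of this picture have precedents. Andrieu et al. (2024) note that a sharp minimum of the potential can force smaller RWM steps. Chewi et al. (2021) and Lee, Shen and Tian (2021a) build small sticky sets for the Metropolis adjusted Langevin algorithm (MALA), using cosine perturbations chosen according to the dimension or the step size. Our traps use the same mechanism, within one fixed marginal. In the other direction, the gap estimates of Andrieu et al. (2024) and of Liu and Tong (2026) cover Hölder gradients and Lipschitz potentials. They rest on acceptance bounds which are uniform in the state. Here such bounds fail unless the variance is at most $n^{-2/H+o(1)}$.

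Using several step sizes is an established practical device (see for example Neal, 2005). Grazzi, Livingstone and Riou-Durand (2026) prove that randomisation gives robustness to tuning, and that the gap of a mixture is at least the average gap of its components. Closest in spirit is Qin (2026), who bounds the gap of MALA with a uniformly randomised step, in a setting where a sticky region spoils the fixed-step gap. For the targets studied here, the mixture is polynomially faster than *every* fixed-step chain, so the proof must show that different step sizes cooperate.

Our method compares each step size with the Langevin diffusion on a band of frequencies only, and passes the higher frequencies to the next smaller step size.

Section 2 states the results. Section 3 contains general inequalities for product spaces, and Section 4 studies the rough marginal. Section 5 proves three comparison inequalities, which Sections 6 and 7 apply to spectral gaps and mixing times. Section 8 discusses consequences and open questions.

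## 2 Main results of the paper

Let $B$ be a two-sided fractional Brownian motion (fBM) with Hurst exponent $H\in(0,1)$. The targets are those of Vogrinc and Kendall (2021, Theorem 1):
$$
V(x)=B_x-\tfrac12x^2,\qquad \pi\propto e^{V},\qquad \Pi(x)=\prod_{i=1}^n\pi(x_i).
$$
Let $P_s$ be the RWM kernel with target $\Pi$ and proposal $N(x,sI_n)$. We call $s$ the *step size*. If the step size is drawn afresh at each iteration from a law $\nu$ on $(0,\infty)$, the kernel is $P_\nu=\int P_s\,\nu(ds)$. Write $\operatorname{Gap}$ for the spectral gap in $L^2(\Pi)$, and set
$$
\kappa(s)=s^{H/2}\sqrt{\log(1/s)}.
$$

All results hold for almost every path $B$ and all sufficiently large $n$. Positive constants $c,C$ may depend on $H$, on the path and on parameters described as fixed. They never depend on $n$, on step sizes or on test functions. We write $a\precsim b$ for $a\le Cb$, and $a\asymp b$ for $a\precsim b\precsim a$.

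**Theorem 1 (One step size).** *Fix $\ell>0$. For $0<s\le\ell^2n^{-1/H}$,*
$$
\min\{s,e^{-Cn\kappa(s)}\}\;\precsim\;\operatorname{Gap}(P_s)\;\precsim\;\min\{s,e^{-cn\kappa(s)}\}.
$$
*In particular $-\log\operatorname{Gap}(P_s)\asymp\sqrt{n\log n}$ at $s=\ell^2n^{-1/H}$. Moreover*
$$
\sup_{s>0}\operatorname{Gap}(P_s)\;\asymp\;\Big(\frac{\log n}{n^2}\Big)^{1/H},
$$
*and along any sequence of step sizes attaining this order the average acceptance rate tends to one.*

**Theorem 2 (Two step sizes).** *We have $\sup_\nu\operatorname{Gap}(P_\nu)\precsim n^{-1/H}$. For fixed $\ell>0$ and any $p\in[1/\log n,1/2]$,*
$$
\operatorname{Gap}\big((1-p)P_{s_1}+pP_{s_2}\big)\asymp n^{-1/H},\qquad\text{where } s_1=\ell^2n^{-1/H},\quad s_2=p^{-1}n^{-2/H}.
$$

With $p=1/\log n$ the second step size affects neither the limiting acceptance rate nor the leading order of the ESJD. Yet it raises the gap from stretched-exponentially small to the best possible order.

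To treat cold starts, let $T(P)$ be the least $N$ such that $\chi^2(\mu P^N\,|\,\Pi)\le1/4$ for every initial law $\mu\le e^n\Pi$.

**Theorem 3 (Any number of step sizes).** *Fix $k\ge1$. The infimum of $T(P_\nu)$ over laws $\nu$ supported on at most $k$ points is $n^{\gamma_k+o(1)}$, where*
$$
\gamma_k=\frac1H\max\Big\{1,\ \frac{2}{\sum_{j=0}^{k-1}(1+H)^{-j}}\Big\}.
$$
*Thus $\gamma_k=1/H$ if and only if $(1+H)^{k-1}(1-H)\ge1$. Every law $\nu$ satisfies $T(P_\nu)\succsim n^{1/H}$.*

For Brownian roughness, $H=1/2$, the exponents are $4$, $12/5$ and $2$ for one, two and three step sizes.

The following heuristic explains the exponents. A trap for step size $s$ is a region where the conditional mean of the log acceptance ratio is very negative. Serious traps exist once $s$ is polynomially larger than $n^{-2/H}$. They are thin, however, and a smaller step size $s'$ empties them at rate about $s'/(ns^{1+H})$. For $s=n^{-1/H}$ and $s'=n^{-2/H}$ this rate is exactly $n^{-1/H}$, so two step sizes only just suffice for the gap. A cold start costs a further factor $n$, which intermediate step sizes must recover.

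## 3 Generalities concerning Dirichlet forms on product spaces

Write $q_s(x,y)$ for the proposal density, $Q_s$ for the corresponding convolution operator, $Z$ for a standard Normal vector, and $\rho(x,y)=\log\Pi(y)-\log\Pi(x)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Pi)$. We omit Lebesgue differentials. The Dirichlet form of $P_s$ is
$$
\mathcal E_s(f)=\tfrac12\iint(f(x)-f(y))^2\,(\Pi(x)\wedge\Pi(y))\,q_s(x,y).
$$
The same notation is used when $n=1$, and $g$ always denotes a function of one variable. Both $\Pi(x)\wedge\Pi(y)$ and $q_s$ are positive definite kernels, so $P_s$ and $P_\nu$ are positive semidefinite (compare Baxendale, 2005).

Let $A=A_1+\dots+A_n$ be the non-negative self-adjoint operator of the form $\|\nabla f\|^2$, with $A_i$ acting on coordinate $i$. Thus $-A$ generates the Langevin diffusion, and no derivative of $\pi$ is needed to define it. Set
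$$
\mathcal R_t(f)=\Big\langle f,\frac{tA}{1+tA}f\Big\rangle=\min_h\big\{\|f-h\|^2+t\|\nabla h\|^2\big\}.\tag{1}
$$
The minimiser is $h=(1+tA)^{-1}f$, and $\mathcal R_t$ increases with $t$. Since $1+tA\le\prod_i(1+tA_i)\le e^{tA}$,
$$
\mathcal R_t(f)\asymp\Big\langle f,\Big(1-\prod_i(1+tA_i)^{-1}\Big)f\Big\rangle.\tag{2}
$$
Inequalities between bounded forms need only be checked on bounded functions. We also use the fact that inequalities between positive semidefinite operators are preserved by tensor products.

**Lemma 4.** *Let $S_0,S_1,S_2$ be self-adjoint with spectra in $[0,1]$, and let $M\ge1$. If $1-S_0\le M[(1-S_1)+(1-S_2)]$, then*
$$
1-S_0^{\otimes n}\le9M\big[(1-S_1^{\otimes n})+(1-S_2^{\otimes n})\big].
$$

*Proof.* Put $U=S_2^{1/2}S_1S_2^{1/2}$, so that
$$
\langle g,(1-U)g\rangle=\|(1-S_2)^{1/2}g\|^2+\|(1-S_1)^{1/2}S_2^{1/2}g\|^2.
$$
The last norm differs from $\|(1-S_1)^{1/2}g\|$ by at most $\|(1-S_2^{1/2})g\|\le\|(1-S_2)^{1/2}g\|$. Hence $1-U$ and $(1-S_1)+(1-S_2)$ are within a factor $3$ of each other. The same argument applies to the tensor powers.

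Now $U\le1-\theta(1-S_0)$ with $\theta=1/(3M)$. For $x_i\in[0,1]$ the function $\theta\mapsto\prod_i(1-\theta x_i)$ is convex on $[0,1]$. Therefore $U^{\otimes n}\le1-\theta(1-S_0^{\otimes n})$, and the result follows. ∎

Define
$$
\eta^{(n)}_s(x)=\mathbb E\big[1\wedge\rho(x,x+\sqrt sZ)^2\big],\qquad
\mathcal H_s(f)=\big\langle f,(1-\Pi^{-1/2}Q_s\Pi^{1/2})f\big\rangle,
$$
and abbreviate $\eta_s^{(1)}$ to $\eta_s$.

**Lemma 5.**

(a) $\big(\mathcal H_s(f)^{1/2}-\mathcal E_s(f)^{1/2}\big)^2\le\langle f,\eta_s^{(n)}f\rangle$.

(b) *Let $\beta$ be bounded and antisymmetric on $\mathbb R^2$, and set $\bar\beta(x)=\int\beta(x,y)q_s(x,y)\,dy$. Then*
$$
\langle g,\bar\beta g\rangle^2\le3\Big(\iint\beta(x,y)^2g(x)^2\pi(x)q_s(x,y)\Big)\big(\mathcal E_s(g)+\langle g,\eta_sg\rangle\big).
$$

*Proof.* With $F=f\sqrt\Pi$ we have $\mathcal H_s(f)=\frac12\iint(F(x)-F(y))^2q_s$. Order each pair so that $\Pi(y)\le\Pi(x)$, and write
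$$
F(x)-F(y)=\sqrt{\Pi(y)}\,(f(x)-f(y))+F(x)\big(1-e^{\rho(x,y)/2}\big).
$$
The triangle inequality gives (a).

For (b), split $\pi(x)=\pi(x)\wedge\pi(y)+(\pi(x)-\pi(y))_+$. Against the first part, antisymmetry allows $g(x)^2$ to be replaced by $g(x)(g(x)-g(y))$. The second part is at most $\pi(x)(1\wedge|\rho(x,y)|)$. Apply the Cauchy–Schwarz inequality to each. ∎

The next result is the key step. It shows that a product of $n$ weights, which may be exponentially large at some states, is harmless when tested on smoothed functions.

Let $(X,Y)$ be real random variables with $Y\sim\pi$. The two-step Gibbs operator $Gg(y)=\mathbb E[\,\mathbb E[g(Y)|X]\,|\,Y=y]$ is self-adjoint with spectrum in $[0,1]$, and $\langle g,(1-G)g\rangle=\mathbb E\operatorname{Var}(g(Y)|X)$. Let $(\mathbf X,\mathbf Y)$ consist of $n$ independent copies of the pair, and put $\mathbf G=G^{\otimes n}$.

**Proposition 6.** *Let $w=w(X,Y)$ take values in $[1/M,M]$. Set $\omega=\mathbb E[w|X]\,\mathbb E[1/w|X]$ and $W(y)=\mathbb E[w\omega|Y=y]$. Suppose that, as operators on $L^2(\pi)$,*
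$$
W\le1+\epsilon+m(1-G)\tag{3}
$$
*for some $\epsilon\geq0$ and some integer $m\ge1$. Then for $u=\mathbf G^mv$ and $\mathbf w=\prod_iw(X_i,Y_i)$,*
$$
\mathbb E\Big[\mathbf w\,\big(u(\mathbf Y)-\mathbb E[u(\mathbf Y)|\mathbf X]\big)^2\Big]\le M^3(1+\epsilon)^n\langle v,(1-\mathbf G)v\rangle.
$$

*Proof.* Let $\mu$ be the conditional law of $\mathbf Y$ given $\mathbf X$, and let $\hat\mu=\mathbf w\mu/\mu(\mathbf w)$. Both are product measures, and $1+\chi^2(\mu|\hat\mu)=\prod_i\omega_i$. By Cauchy–Schwarz, $(\mu(u)-\hat\mu(u))^2\le\chi^2(\mu|\hat\mu)\operatorname{Var}_{\hat\mu}u$. Hence
$$
\mu\big(\mathbf w(u-\mu(u))^2\big)\le\mu(\mathbf w)\prod_j\omega_j\;\operatorname{Var}_{\hat\mu}u\le\prod_j\omega_j\,\sum_i\mu\big(\mathbf w(u-u_i)^2\big).
$$
The second step is the Efron–Stein inequality (Boucheron et al., 2013), with $u_i=\mathbb E[u(\mathbf Y)|X_i,(Y_j)_{j\ne i}]$.

In the $i$-th term bound $w_i\omega_i$ by $M^3$, and take expectations. Since $u-u_i$ does not involve $X_j$ for $j\neq i$, this gives the bound
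$$
M^3\sum_i\big\langle u,\big(W^{\otimes(i-1)}\otimes(1-G)\otimes W^{\otimes(n-i)}\big)u\big\rangle.
$$
Because $x^m(1+m(1-x))\le1$ on $[0,1]$, condition (3) implies $G^mWG^m\le(1+\epsilon)G$. Also $G^m(1-G)G^m\le1-G$. It remains to use $\sum_i(1-x_i)\prod_{j\ne i}x_j\le1-\prod_jx_j$ for $x_j\in[0,1]$. ∎

## 4 Estimates for the rough marginal

From now on fix a path $B$ with the almost sure properties listed in Lemma A.1. The constant $s_0>0$ may be decreased as needed. Let $\psi=\sqrt\pi$, and write $[v]_K$ for $v$ truncated to $[-K,K]$. By Plancherel's theorem there is a probability measure $\varsigma$ on $[0,\infty)$ such that
$$
\Delta(s):=\tfrac12\iint(\psi(x)-\psi(y))^2q_s(x,y)=1-\int\psi\,Q_s\psi=\int(1-e^{-s\lambda})\,\varsigma(d\lambda).\tag{4}
$$

**Lemma 7.** *The following hold, with $s\le s_0$ in (a) and (d).*

(a) $|B_{x+\sqrt sz}-B_x|\precsim(1+|z|)\,s^{H/2}\sqrt{\log(|x|+1/s)}$ *for all real $x,z$.*

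(b) *There is $D\ge1$ such that $V(y)-V(x)\le D-|y||y-x|/4$ whenever $x$ lies between $0$ and $y$, and $V(y)-V(x)\le D$ whenever $|x|\le2$.*

(c) *$\pi$ satisfies a logarithmic Sobolev inequality.*

(d) $\langle g,\eta_sg\rangle\precsim s^H\|g\|^2+\mathcal R_s(g)$.

(e) $\Delta(s)\asymp(1\wedge s)^H$ *for all $s>0$.*

*Proof.* Part (a) follows directly from Lemma A.1(i), as does the bound $|B_x|\precsim1+|x|$.

(b) The second claim holds because $V$ is continuous and bounded above. For the first, take $0\le x<y$ with $y>1$; bounded $y$ is trivial and negative $y$ is symmetric. Put $h=y-x$. Treating $h\le1/y$ and $h>1/y$ separately in Lemma A.1(i) gives $|B_y-B_x|\precsim1+(hy)^H$. Since $(y^2-x^2)/2\ge hy/2$, the claim follows.

(c) By Bobkov and Götze (1999), it suffices for a positive continuous density that
$$
\pi[x,\infty)\cdot\log\frac1{\pi[x,\infty)}\cdot\int_0^x\frac1\pi
$$
stay bounded as $x\to\infty$, and similarly at $-\infty$. By (b) and the growth bound on $B$, the three factors are at most constant multiples of $\pi(x)/x$, $x^2$ and $1/(x\pi(x))$.

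(d) Since $q_s\le\sqrt2\,q_{s'}$ for $s\le s'\le2s$, we may assume $s$ is dyadic. Let $\zeta_s(x)=\int(B_y-B_x)^2q_s(x,y)\,dy$ and $R=\kappa(s)/\sqrt s$. We have $\eta_s\precsim\zeta_s+s(1+x^2)$. For $R\le|x|\le s^{-1/2}$, part (a) gives $\zeta_s\precsim\kappa(s)^2\le sx^2$. For larger $|x|$ we have $\eta_s\le1\le sx^2$. Thus
$$
\eta_s(x)\precsim\zeta_s(x)\mathbf 1_{|x|\le R}+s(1+x^2).
$$
Let $h$ be in the form domain of $A_1$. Part (c), the entropy inequality and $\int e^{x^2/4}\pi<\infty$ give $\int x^2h^2\pi\precsim\|h\|^2+\|h'\|^2$.

Cover $[-R,R]$ by the intervals $I$ of Lemma A.1(ii), which have length $\delta=s^{1/2-H/4}$. On each of them $V$ has bounded oscillation, by (a) and because $\delta R\to0$. Moreover
$$
\int_I\zeta_sh^2\precsim\delta s^H\sup_Ih^2\precsim s^H\Big(\int_Ih^2+\delta^2\int_Ih'^2\Big),
$$
and $s^H\delta^2\le s$. Summing gives $\langle h,\eta_sh\rangle\precsim s^H\|h\|^2+s\|h'\|^2$. Finally take $h=(1+sA_1)^{-1}g$, and use $\eta_s\le1$ for the remainder $g-h$.

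(e) By (4), $\Delta$ is increasing and at most $1$, so consider small dyadic $s$. Lemma 5(a) and part (d), applied to the constant function, give $\Delta(s)\precsim s^H$. Restricting (4) to $x\in[0,1]$ and $|y-x|\le1$ gives $\Delta(s)\ge c\int_0^1\zeta_s-Cs$. Lemma A.1(ii) completes the proof. ∎

Part (c) tensorises. It therefore yields the Poincaré inequality and Gross's hypercontractive estimate with constants independent of $n$ (Bakry et al., 2014, Chapter 5):
$$
\operatorname{Var}_\Pi f\precsim\mathcal R_1(f),\qquad\|e^{-tA}f\|\le\|f\|_{L^{1+e^{-ct}}(\Pi)}.\tag{5}
$$

We now choose the pair to be used in Proposition 6. Let $Y\sim\pi$. Given $Y=y$, let $X$ have law $N(y,s)$ conditioned on $V(X)\ge V(y)-D$, and let $a(y)$ be the probability of this event. Without the conditioning, $G$ would be the proximal sampler of Lee, Shen and Tian (2021b).

Put $\tau(y)=y-\sqrt s\,[y]_1$. By Lemma 7(b), the conditioning event contains the interval $J_y=\{x:|x-\tau(y)|\le\sqrt s\}$. Hence
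$$
a(y)\ge c,\qquad1-a(y)\le\eta_s(y),\tag{6}
$$
and the conditional density of $X$ is at least $c/\sqrt s$ on $J_y$.

**Lemma 8.** *For $s\le s_0$ we have $\langle g,(1-G)g\rangle\asymp\mathcal E_s(g)\asymp\mathcal R_s(g)$ in one dimension. In $n$ dimensions, $\langle f,(1-\mathbf G)f\rangle\asymp\mathcal R_s(f)$.*

*Proof.* First, $\langle g,(1-G)g\rangle\le\mathbb E(g(Y)-g(X))^2\precsim\mathcal E_s(g)$, by (6) and the conditioning.

Second, Lemma 7(b) gives $\pi(x)\wedge\pi(y)\le e^D\pi(v)$ for every $v$ between $x$ and $y$. Together with $(h(x)-h(y))^2\le|x-y|\int_{[x,y]}h'^2$, this shows $\mathcal E_s(h)\precsim s\|h'\|^2$. Since $\mathcal E_s(g-h)\le\|g-h\|^2$, formula (1) gives $\mathcal E_s(g)\precsim\mathcal R_s(g)$.

Third, let $\tilde g(x)=\mathbb E[g(Y)|X=x]$. Take a smooth probability density $\phi$ supported in $[-1,1]$, and set
$$
h(y)=\int\tilde g(x)\,s^{-1/2}\phi\big((x-\tau(y))/\sqrt s\big)\,dx.
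$$
The kernel has integral one, so the constant $g(y)$ may be subtracted from $\tilde g$ in the formula for $h'(y)$. The lower bound on the density over $J_y$ then gives
$$
(h(y)-g(y))^2+s\,h'(y)^2\precsim\mathbb E\big[(\tilde g(X)-g(Y))^2\,\big|\,Y=y\big].
$$
Integrating shows $\mathcal R_s(g)\precsim\langle g,(1-G)g\rangle$.

The statement in $n$ dimensions follows from (2) and Lemma 4, applied in both directions with $S_2=1$. ∎

## 5 Comparison of Random walk Metropolis with the Langevin diffusion

The first inequality says that step size $s$ controls the frequencies of $A$ below $1/s$, whatever traps it may have.

**Proposition 9.** *Fix $\ell>0$. For $s\le\ell^2n^{-1/H}$ and all $t>0$,*
$$
\mathcal R_t(f)\precsim\frac ts\,\mathcal E_s(f)+\mathcal R_s(f).
$$

*Proof.* Let $\beta(y,x)=[V(y)-V(x)]_D$, and consider the two weights
$$
w_j=a(Y)^{-1}e^{j\beta(Y,X)},\qquad j=0,1.
$$
We first verify (3) for $w=w_j$. By (6), $w\asymp1$ and
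$$
\mathbb E[(w-1)^2|Y=y]\precsim\eta_s(y),\qquad\mathbb E[w|Y=y]\le1+j\bar\beta(y)+C\eta_s(y).
$$
Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put $w'=w(X,Y')$. Then
$$
0\le\omega-1=\tfrac12\mathbb E\big[(w-w')^2/(ww')\,\big|\,X\big]\precsim\mathbb E[(w-1)^2|X].
$$
Using $g(Y')^2\le2g(Y)^2+2(g(Y)-g(Y'))^2$, we obtain
$$
\mathbb E[(\omega-1)g(Y)^2]\precsim\mathbb E[(w-1)^2g(Y')^2]\precsim\langle g,\eta_sg\rangle+\langle g,(1-G)g\rangle.
$$
Lemmas 5(b) and 8 bound $|\langle g,\bar\beta g\rangle|$ by the same right-hand side. Since $w\omega\le w+C(\omega-1)$, Lemmas 7(d) and 8 now give (3), with $\epsilon=Cs^H$ and a constant $m$. In particular $(1+\epsilon)^n$ is bounded.

Next put $v=\mathbf G^mf$, $u=\mathbf G^mv$ and $I=\langle v,(1-\mathbf G)v\rangle$. Then
$$
I=\langle f,(1-\mathbf G)u\rangle=\mathbb E\Big[\big(f(\mathbf Y)-f(\mathbf X)\big)\big(u(\mathbf Y)-\mathbb E[u(\mathbf Y)|\mathbf X]\big)\Big].
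$$
The conditioning ensures $\beta(Y,X)\ge V(Y)-V(X)$. Hence the joint density of $(\mathbf X,\mathbf Y)$ is at most $(\mathbf w_0+\mathbf w_1)(\Pi(x)\wedge\Pi(y))q_s(x,y)$. Cauchy–Schwarz with weight $\mathbf w_0+\mathbf w_1$, followed by Proposition 6, gives $I^2\precsim\mathcal E_s(f)\,I$. That is,
$$
\langle f,\mathbf G^{2m}(1-\mathbf G)f\rangle\precsim\mathcal E_s(f).\tag{7}
$$

The proposition is trivial for $t\le s$, so let $\lambda=s/t<1$. The function $F(x)=x/(\lambda+x)$ is operator monotone. By Lemma 8,
$$
F(1-\mathbf G)\ge F\Big(\frac{c\,sA}{1+sA}\Big)\succsim\frac{tA}{1+tA}.
$$
On $[0,1]$ we have $F(x)\le4^m\lambda^{-1}x(1-x)^{2m}+2x$, as is seen by splitting at $x=1/2$. Substitute $1-\mathbf G$ for $x$, and apply (7) and Lemma 8. ∎

The second inequality controls all frequencies, at a price which reflects the deepest trap.

**Proposition 10.** *Fix $\ell>0$. For $s\le\ell^2n^{-1/H}$ we have $\mathcal R_s(f)\precsim e^{Cn\kappa(s)}\mathcal E_s(f)$.*

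*Proof.* Note that $ns\to0$ and $n\kappa(s)\sqrt s\to0$, uniformly in $s$. For $y\in\mathbb R^n$ let $\Gamma_y$ be the set of $z$ with $|z|\le3\sqrt n$ and, if $|y|\ge2$, also $z\cdot y\le-|y|$.

For $z\in\Gamma_y$ the quadratic part of $\rho(y,y+\sqrt sz)$ is at least $\sqrt s|y|-C$. By Lemma 7(a), the fBM part has modulus at most
$$
Cns^{H/2}\sqrt{\log(|y|+1/s)}\le Cn\kappa(s)(1+s|y|)\le Cn\kappa(s)+\sqrt s|y|.
$$
Therefore
$$
\rho(y,y+\sqrt sz)\ge-C-Cn\kappa(s),\qquad z\in\Gamma_y.\tag{8}
$$

Take a smooth $\chi:\mathbb R\to[0,1]$ which vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Define
$$
\phi(y,z)=\chi\big(4-|z|/\sqrt n\big)\Big[c_1\chi(|y|)\,\chi\big(-z\cdot y/|y|\big)+c_2\big(1-\chi(|y|)\big)\Big].
$$
By rotation invariance, $c_1,c_2\asymp1$ can be chosen so that $\mathbb E\phi(y,Z)=1$ for every $y$. The function $\phi$ and its gradient vanish for $z\notin\Gamma_y$, and $\phi+|\nabla_z\phi|+\sqrt s|\nabla_y\phi|\precsim1$.

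Set $h(y)=\mathbb E[f(y+\sqrt sZ)\phi(y,Z)]$. Differentiating the kernel in the direction of a unit vector $e$ gives
$$
\sqrt s\,\partial_eh(y)=\mathbb E\Big[\big(f(y+\sqrt sZ)-f(y)\big)\;e\cdot\big(Z\phi-\nabla_z\phi+\sqrt s\,\nabla_y\phi\big)\Big].
$$
By Cauchy–Schwarz,
$$
(h(y)-f(y))^2+s|\nabla h(y)|^2\precsim\mathbb E\big[(f(y+\sqrt sZ)-f(y))^2;\,Z\in\Gamma_y\big].
$$
Integrate against $\Pi$, and use (1) and (8). ∎

The third inequality extends the band controlled by step size $s$ from $1/s$ up to nearly $1/(ns^{1+H})$. It is needed only for Theorem 3.

**Proposition 11.** *Fix $\epsilon,b>0$. Let $n^{-b}\le s\le n^{-1/H}$ and $u=n^{1+\epsilon}s^{1+H}$. Then, uniformly in $s$ and in bounded $f$,*
$$
\mathcal R_s(f)\precsim\mathcal E_s(f)+\mathcal R_u(f)+o(1)\|f\|^2+e^{-3n}\|f\|_\infty^2.
$$

*Proof.* We may assume $\theta:=u/s=n^{1+\epsilon}s^H\le1$, since otherwise $\mathcal R_s\le\mathcal R_u$.

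Lemmas 8 and 5(a) give $\mathcal R_s(g)\precsim\mathcal H_s(g)+\langle g,\eta_sg\rangle$. Apply Lemma 4 with $S_0=(1+sA_1)^{-1}$, $S_1=\psi^{-1}Q_s\psi$ and $S_2=e^{-\eta_s}$. Then (2) and Lemma 5(a) yield
$$
\mathcal R_s(f)\precsim\mathcal E_s(f)+\int\Big(\eta_s^{(n)}(x)+1\wedge\sum_i\eta_s(x_i)\Big)f^2\,\Pi.\tag{9}
$$
Choose a constant $M$ such that $\Pi(|x|^2>Mn)\le e^{-3n}$. This region contributes at most $2e^{-3n}\|f\|_\infty^2$ to the integral.

Put $K=s^{H/2}\log^2n$, $\beta(x,y)=[B_y-B_x]_K$ and $\Theta(x)=\sum_i\bar\beta(x_i)$. Note that $nK^2\to0$. Suppose that $|x|^2\le Mn$. By Lemma 7(a), $\sum_i\eta_s(x_i)\precsim nK^2+ns=o(1)$. The same lemma shows that no fBM increment in $\rho(x,x+\sqrt sZ)$ exceeds $K$ in modulus when $\max_i|Z_i|\le\log n$, an event of probability $1-o(1)$. The sum of the truncated increments has mean $\Theta(x)$ and variance at most $nK^2$. The quadratic part of $\rho$ has mean modulus $O(\sqrt{ns})$. Consequently
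$$
\eta_s^{(n)}(x)\le1\wedge|\Theta(x)|+o(1)\qquad\text{for }|x|^2\le Mn.\tag{10}
$$

It remains to control $\Theta$. Let $\lambda=\pm\log n$. Lemmas 5(b), 7(d) and 8 give
$$
|\lambda\langle g,\bar\beta g\rangle|\le C|\lambda|K\|g\|\big(s^H\|g\|^2+s\|g'\|^2\big)^{1/2}\le u\|g'\|^2+\big(s^H+C\lambda^2K^2/\theta\big)\|g\|^2.
$$
Here $\lambda^2K^2/\theta=n^{-1-\epsilon}\log^6n$, and $e^{\lambda\bar\beta}\le1+\lambda\bar\beta+\lambda^2K^2$. So $e^{\lambda\bar\beta}\le1+n^{-1}+uA_1$ as forms, and hence $e^{-uA_1/2}e^{\lambda\bar\beta}e^{-uA_1/2}\le1+n^{-1}$. Taking tensor powers,
$$
e^{-uA/2}e^{\lambda\Theta}e^{-uA/2}\le e.
$$
Let $f_0$ be the spectral projection of $f$ onto $\{uA\le1\}$. Then $\int e^{\lambda\Theta}f_0^2\,\Pi\le e^2\|f\|^2$ for both signs of $\lambda$, while $\|f-f_0\|^2\le2\mathcal R_u(f)$. Therefore
$$
\int(1\wedge|\Theta|)f^2\,\Pi\le\frac{4e^2}{\log n}\|f\|^2+4\mathcal R_u(f).
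$$
Combine this with (9) and (10). ∎

## 6 Application to spectral gaps

Two simple test functions supply the upper bounds.

**Lemma 12.** *If $f(x)=g(x_1)$ for a fixed Lipschitz function $g$, then for all $s>0$*
$$
\mathcal E_s(f)\precsim(1\wedge s)\,e^{-cn(1\wedge s)^H}\precsim n^{-1/H}.
$$

*Proof.* Bound $\Pi(x)\wedge\Pi(y)$ by $\sqrt{\Pi(x)\Pi(y)}$, so that the integral factorises. The first coordinate contributes at most $C\iint(x-y)^2\psi(x)\psi(y)q_s\precsim1\wedge s$. Each other coordinate contributes $1-\Delta(s)$. Apply Lemma 7(e). ∎

**Lemma 13.** *For $s\le s_0$ we have $\operatorname{Gap}(P_s)\le e^{-cn\kappa(s)}$.*

*Proof.* Take $x_s$ from Lemma A.1(iii), and put $\xi=V(x_s+\sqrt sZ)-V(x_s)$. Then $\mathbb E\xi\le-c\kappa(s)$. Lemma 7(a) gives $|\xi|\precsim\kappa(s)(1+Z^2)$. Hence
$$
\mathbb Ee^{\xi/2}\le1-c\kappa(s)+C\kappa(s)^2.
$$
Since $1\wedge e^\rho\le e^{\rho/2}$, the acceptance probability at $(x_s,\dots,x_s)$ is at most $e^{-cn\kappa(s)}$. The acceptance probability is continuous in the state, so the bound follows by testing with indicators of shrinking balls. ∎

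*Proof of Theorem 1.* By (5) and Propositions 9 and 10,
$$
\operatorname{Var}_\Pi f\precsim\mathcal R_1(f)\precsim\big(s^{-1}+e^{Cn\kappa(s)}\big)\mathcal E_s(f).
$$
This is the lower bound. Lemmas 12 and 13 give the upper bound for all $s\le s_0$, and Lemma 12 gives $\operatorname{Gap}(P_s)\precsim e^{-cn}$ for $s\ge s_0$.

Let $s_*=(n^{-2}\log n)^{1/H}$. For fixed $b>0$ we have $n\kappa(bs_*)\sim b^{H/2}\sqrt{2/H}\,\log n$. If $b$ is small, then $\operatorname{Gap}(P_{bs_*})\succsim s_*$. If $b$ is large, then every $s\ge bs_*$ has gap at most $n^{-3/H}$, because $\kappa$ increases on $(0,s_0]$. Thus the supremum has order $s_*$, and attaining this order requires $s\asymp s_*$.

Finally, by Cauchy–Schwarz the average rejection rate satisfies
$$
\tfrac12\iint|\Pi(x)-\Pi(y)|\,q_s(x,y)\le\sqrt{2n\Delta(s)},
$$
which tends to zero when $s\asymp s_*$. ∎

*Proof of Theorem 2.* Dirichlet forms are linear in $\nu$, so Lemma 12 gives the upper bound. For the lower bound, apply (5), then Proposition 9 twice, then Proposition 10:
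$$
\operatorname{Var}_\Pi f\precsim\frac1{s_1}\mathcal E_{s_1}(f)+\mathcal R_{s_1}(f)\precsim\frac1{s_1}\mathcal E_{s_1}(f)+\Big(\frac{s_1}{s_2}+e^{Cn\kappa(s_2)}\Big)\mathcal E_{s_2}(f).
$$
Here $s_1/s_2=\ell^2pn^{1/H}$, and $n\kappa(s_2)\precsim(\log n)^{(1+H)/2}=o(\log n)$. The right-hand side is therefore at most $Cn^{1/H}\big((1-p)\mathcal E_{s_1}(f)+p\,\mathcal E_{s_2}(f)\big)$. ∎

## 7 Application to mixing times

For the lower bound in Theorem 3 we need a cold start which blocks all step sizes above a given $r$, and which is too smooth for smaller step sizes to disperse quickly.

**Lemma 14.** *Fix $\epsilon\in(0,1/4)$, and let $n^{-(2-4\epsilon)/H}\le r\le n^{-1/H}$. There is a probability density $f\le e^n$ with respect to $\Pi$ such that $\|f\|^2\ge e^{cn}$ and*
$$
\frac{\mathcal E_s(f)}{\|f\|^2}\le
\begin{cases}
e^{-cn^\epsilon},&s\ge r,\\[2pt]
C\,s\,r^{-1-H}n^{2\epsilon-1}\log n,&s<r.
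\end{cases}
$$

*Proof.* Write $\kappa=\kappa(r)$ and $\delta=n^{\epsilon-1}r^{-H}$. The range of $r$ ensures that $\delta\kappa\to0$. Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ for $|x|\le\log n$ and to $0$ for $|x|\ge1+\log n$. For a small constant $\epsilon_0\le1/5$ define
$$
v=\chi\,\frac{Q_r\psi-Q_{2r}\psi}{Q_r\psi},\qquad g=\sqrt{1+\epsilon_0\sin x+\delta v},\qquad f(x)\propto\prod_ig(x_i).
$$

On the support of $\chi$, Lemma 7(a) gives $|\psi(x+\sqrt rz)/\psi(x)-1|\precsim\kappa(1+z^2)e^{|z|}$. Hence $|Q_t\psi-\psi|+\sqrt r\,|(Q_t\psi)'|\precsim\kappa\psi$ there, for $t=r,2r$. On $|x|\ge\log n$, the functions $Q_t\psi$ have $L^2(dx)$ norm at most $e^{-c\log^2n}$. It follows that
$$
|v|\precsim\kappa,\qquad|v'|\precsim\kappa/\sqrt r,\qquad\|v\psi-(Q_r-Q_{2r})\psi\|_{L^2(dx)}\precsim\kappa^2.\tag{11}
$$
In particular $g^2\in[3/4,5/4]$, and $g$ converges uniformly to a non-constant function. This gives $f\le e^n$ and $\|f\|^2\ge e^{cn}$.

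*Large steps.* Let $s\ge r$, and let $(\cdot,\cdot)$ denote the inner product of $L^2(dx)$. Since $f\ge0$,
$$
\frac{\mathcal E_s(f)}{\|f\|^2}\le\frac{1}{\|f\|^2}\iint f(x)^2\sqrt{\Pi(x)\Pi(y)}\,q_s(x,y)=\Big(1-\frac{(g^2\psi,(1-Q_s)\psi)}{\|g\|^2}\Big)^n.\tag{12}
$$
We estimate the contributions of the three terms of $g^2$ to the inner product. The constant term contributes $\Delta(s)$. Cauchy–Schwarz for the form $1-Q_s$, together with Lemma 7(e), gives
$$
|(\psi\sin,(1-Q_s)\psi)|\precsim\sqrt{\Delta(s)}\sqrt{\Delta(s)+1\wedge s}\precsim\Delta(s).
$$
Choose $\epsilon_0$ so that the sine term contributes at least $-\Delta(s)/2$.

For the last term, consider the integral (4) representing $\Delta(r)$. The range $\lambda>M/r$ contributes at most $2\Delta(r/M)\precsim M^{-H}r^H$. The range $\lambda<1/(Mr)$ contributes at most $2\Delta(Mr)/M\precsim M^{H-1}r^H$. For a large constant $M$, the remaining range therefore has $\varsigma$-mass at least $cr^H$. Thus
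$$
((Q_r-Q_{2r})\psi,(1-Q_s)\psi)=\int e^{-r\lambda}(1-e^{-r\lambda})(1-e^{-s\lambda})\,\varsigma(d\lambda)\ge cr^H.
$$
By (11), the term $\delta v$ contributes at least
$$
c\delta r^H-C\delta\kappa^2\sqrt{\Delta(s)}\ \ge\ c\delta r^H-\tfrac12\Delta(s)-C\delta^2\kappa^4.
$$
Now $\delta r^H=n^{\epsilon-1}$, while $\delta^2\kappa^4\precsim n^{2\epsilon-2}\log^2n$ is of smaller order. The three contributions sum to at least $cn^{\epsilon-1}$, and (12) gives the first bound.

*Small steps.* Let $s<r$. By (11), $g^2$ and $\log g$ have Lipschitz constants at most $L=C\delta\kappa/\sqrt r$; note that $\delta\kappa/\sqrt r\ge1$. Put $\theta=nsL^2$, which has the order claimed in the lemma. We may assume $\theta\le1$.

Let $X_i$ be independent with density $\tilde\pi\propto g^2\pi$, and set $\xi_i=\log g(X_i+\sqrt sZ_i)-\log g(X_i)$. The inequality $(x-y)^2\le(x^2+y^2)(\log x-\log y)^2$ gives
$$
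\frac{\mathcal E_s(f)}{\|f\|^2}\le\mathbb E\Big(\sum_i\xi_i\Big)^2\le\theta+n^2(\mathbb E\xi_1)^2.
$$
By symmetrisation and Cauchy–Schwarz,
$$
|\mathbb E\xi_1|\le\frac L2\iint|x-y|\,|\tilde\pi(x)-\tilde\pi(y)|\,q_s(x,y)\precsim L\sqrt{s\Delta(s)}+L^2s.
$$
Since $n\Delta(s)\precsim1$, we get $n^2(\mathbb E\xi_1)^2\precsim\theta$, as required. ∎

*Proof of Theorem 3.* Write $\mathcal E$ for the Dirichlet form of $P_\nu$. For $\gamma\ge1/H$ define
$$
a_1=\gamma,\qquad a_{j+1}=(1+H)a_j+\gamma-2.
$$
This sequence is increasing, and
$$
\frac2H-a_k=(1+H)^{k-1}\Big(\frac2H-\gamma\sum_{j=0}^{k-1}(1+H)^{-j}\Big).
$$
So $a_k\ge2/H$ if and only if $\gamma\ge\gamma_k$.

*Upper bound.* Take $\gamma=\gamma_k$, let $\nu$ be uniform on the points $s_j=n^{-a_j}$, $1\le j\le k$, and fix $\epsilon>0$. Let $f\le e^n$ be a probability density with respect to $\Pi$. Then $e^{-3n}\|f\|_\infty^2=o(1)\|f\|^2$. The recursion gives $n^{1+\epsilon}s_j^{1+H}/s_{j+1}=n^{\gamma-1+\epsilon}$. Propositions 11 and 9 therefore yield, for $j<k$,
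$$
\mathcal R_{s_j}(f)\precsim n^{\gamma-1+\epsilon}\mathcal E(f)+\mathcal R_{s_{j+1}}(f)+o(1)\|f\|^2.
$$
Since $s_k\le n^{-2/H}$, Proposition 10 gives $\mathcal R_{s_k}(f)\precsim e^{C\sqrt{\log n}}\mathcal E(f)$. Using Proposition 9 once more, with $s_1$, we obtain for all $t>0$
$$
\mathcal R_t(f)\precsim n^\gamma(t+n^{\epsilon-1})\,\mathcal E(f)+o(1)\|f\|^2.\tag{13}
$$

We finish with a spectral profile argument in the style of Goel, Montenegro and Tetali (2006). Suppose that $L=\log\|f\|^2\ge\log(5/4)$, and note that $L\le n$. Take $t=1/L$. By (5) and interpolation between $L^1$ and $L^2$,
$$
\|e^{-tA}f\|\le\|f\|^{1-ct}=e^{-c/2}\|f\|.
$$
Hence $\mathcal R_t(f)\ge\frac12\langle f,(1-e^{-tA})f\rangle\succsim\|f\|^2$, and (13) gives $\mathcal E(f)\succsim n^{-\gamma-\epsilon}L\|f\|^2$.

Because $P_\nu$ is positive semidefinite, $\|P_\nu f\|^2\le\|f\|^2-\mathcal E(f)$. Each iteration thus multiplies $L$ by at most $1-cn^{-\gamma-\epsilon}$, and it preserves the bound $f\le e^n$. The $\chi^2$ divergence equals $e^L-1$, so $T(P_\nu)\precsim n^{\gamma+\epsilon}\log n$.

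*Lower bound.* Jensen's inequality for the spectral measure gives
$$
\|P_\nu^Nf\|^2\ge\big(1-\mathcal E(f)/\|f\|^2\big)^{2N}\|f\|^2.\tag{14}
$$
Fix a Lipschitz function $g$ with $|g|\le1$, mean zero and $\|g\|^2\ge3/4$. Start from $(1+g(x_1))\Pi$, and apply (14) to $g(x_1)$. Lemma 12 shows that $T(P_\nu)\succsim n^{1/H}$ for every $\nu$. It also shows that $T(P_\nu)\succsim1/r$ if $\nu$ is supported in $(0,r)$.

It remains to exclude $T(P_\nu)\le n^\gamma$ for large $n$ when $1/H\le\gamma<\gamma_k$. Define
$$
r_1=n^{-\gamma-\epsilon},\qquad r_{j+1}=n^{2-\gamma-3\epsilon}r_j^{1+H}.
$$
This sequence decreases. Since $a_k<2/H$, we may fix $\epsilon$ so small that $r_1,\dots,r_k$ all lie in the range allowed by Lemma 14.

Suppose $T(P_\nu)\le n^\gamma$. By the previous paragraph, $\nu$ charges $[r_1,\infty)$. If $\nu$ did not charge $[r_{j+1},r_j)$ for some $j\le k$, then the density of Lemma 14 with $r=r_j$ would satisfy
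$$
\mathcal E(f)/\|f\|^2\precsim n^{1-\gamma-\epsilon}\log n.
$$
As $\|f\|^2\ge e^{cn}$, inequality (14) would force $T(P_\nu)\succsim n^{\gamma+\epsilon}/\log n$, which is impossible. So $\nu$ charges $k+1$ disjoint sets and cannot be supported on $k$ points. ∎

**Remark 15.** The quadratic speed-up also holds for mixing to within $1/4$ in total variation. The upper bounds carry over from $\chi^2$. For the lower bound with one step size, let $r=n^{-(2-4\epsilon)/H}$.

If $s<r$, the start $(1+g(x_1))\Pi$ is at distance at least $\frac12\langle g,P_s^Ng\rangle\ge\frac38(1-Cs)^N$ from $\Pi$ after $N$ steps. If $s\ge r$, start from $f^2\Pi/\|f\|^2$, with $f$ as in Lemma 14. This law is at most $(5/3)^n\Pi$, and it is at distance $1-o(1)$ from $\Pi$ because its Hellinger affinity with $\Pi$ is $1/\|f\|$. By (12), the chain moves within $N$ steps with probability at most $Ne^{-cn^\epsilon}$. So one step size needs $n^{2/H-o(1)}$ iterations.

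## 8 Discussion

### 8.1 Expected squared jump distance

Lemma 12 with $g(x)=x$ bounds the ESJD of a coordinate for all step sizes at once. For almost every path, $n^{1/H}$ times the ESJD therefore tends to zero along every sequence for which $n^{1/H}s_n$ tends to $0$ or to $\infty$. Vogrinc and Kendall (2021, Section 8.1) obtained the second case in probability.

Theorem 2 shows that their rate $n^{-1/H}$ is the true optimal order of the spectral gap among Gaussian scale mixtures. ESJD cannot find a mixture which attains it, however. It is linear in $\nu$, and so is always maximised by a single step size.

### 8.2 Further work and open questions

(a) Theorem 2 identifies an order but not a constant. It is natural to expect that the best constant is attained when the large step has the acceptance rate computed by Vogrinc and Kendall, about $7\%$ for $H=1/2$. We have not proved this.

(b) Remark 15 settles total variation mixing for $k=1$ and for those $k$ with $\gamma_k=1/H$. For intermediate $k$ the total variation exponent may be smaller than $\gamma_k$, since the $\chi^2$ divergence is sensitive to rare long stays in a trap.

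(c) The same question can be asked of the rough MALA targets of Vogrinc and Kendall, for which the ESJD rate is $n^{-1/(2+H)}$.

### 8.3 Heuristics for use in applications

On a rough or oscillatory target, a well-tuned average acceptance rate says little about the worst-case behaviour of the chain. Our results suggest keeping the tuned step size and spending a fraction of the iterations on a few much smaller ones. These will almost always be accepted and will add almost nothing to the ESJD, so the usual diagnostics will class them as wasted. Their purpose is to release the chain from states where the large step is blocked.

## Appendix A Auxiliary results on fractional Brownian motion

Recall that $\zeta_s(x)=\int(B_y-B_x)^2q_s(x,y)\,dy$.

**Lemma A.1.** *Almost surely there is $s_0>0$ such that the following hold.*

(i) $|B_{x+h}-B_x|\precsim|h|^H\sqrt{\log(2+|x|+|h|+1/|h|)}$ *for all $x$ and all $h\ne0$.*

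(ii) *Let $s=2^{-j}\le s_0$ and $\delta=s^{1/2-H/4}$. Every interval $I=[i\delta,(i+1)\delta]\subset[-1/s,1/s]$ with $i\in\mathbb Z$ satisfies $\int_I\zeta_s\asymp\delta s^H$.*

(iii) *For every $s\le s_0$ there is $x_s\in[0,1]$ with $(B-Q_sB)(x_s)\ge c\kappa(s)$.*

*Proof.* (i) For $i,j\in\mathbb Z$, let $O_{ij}$ be $2^{jH}$ times the oscillation of $B$ on $[i2^{-j},(i+2)2^{-j}]$. These variables are identically distributed and have Gaussian tails. By the Borel–Cantelli lemma, $O_{ij}^2\precsim\log(2+|i|+|j|)$. The points $x$ and $x+h$ lie in one such interval with $|h|\le2^{-j}<2|h|$, which gives (i).

(ii) We use the decorrelation of increments, as do Vogrinc and Kendall. The covariance of $B_z-B_0$ and $B_{x+z'}-B_x$ has modulus at most $|zz'|^H$. When $|z|+|z'|\le|x|/2$, Taylor's formula also bounds it by $C|zz'||x|^{2H-2}$. By Isserlis' formula, the stationary process $\zeta_1$ therefore has covariance $O((1+|x|)^{4H-4})$.

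By self-similarity, $\delta^{-1}s^{-H}\int_I\zeta_s$ has the law of the average of $\zeta_1$ over an interval of length $s^{-H/4}$. Its mean is $\mathbb E|Z|^{2H}$ and its variance is $O(s^c)$. After centring it lies in the second Wiener chaos, where all $L^p$ norms are equivalent (Janson, 1997, Chapter 5). So it deviates from its mean by more than half with probability $O(s^3)$. There are $O(s^{-2})$ intervals, and the Borel–Cantelli lemma applies.

(iii) The centred Gaussian process $B-Q_1B$ is stationary, with variance $(1-2^{H-1})\mathbb E|Z|^{2H}>0$. By the estimates in (ii), its covariance tends to zero at infinity. Thus $[0,s^{-1/2}]$ contains at least $cs^{-1/2}$ points with pairwise correlations at most $1/2$.

Sudakov's minoration bounds the expected maximum over these points below by $c\sqrt{\log(1/s)}$. By Gaussian concentration, the maximum exceeds half of this value except with probability $O(s^{c})$ (see Boucheron et al., 2013, for both inequalities). Self-similarity and the Borel–Cantelli lemma give (iii) along the sequence $s_j=e^{-\sqrt j}$.

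For $x\in[0,1]$, part (i) gives
$$
|s\,\partial_sQ_sB(x)|=\tfrac12\big|\mathbb E\big[(Z^2-1)(B_{x+\sqrt sZ}-B_x)\big]\big|\precsim\kappa(s),
$$
where the expectation is over $Z$ only. Since $s_{j+1}/s_j\to1$, the point chosen for $s_j$ serves for all $s\in[s_{j+1},s_j]$, with a smaller constant $c$. ∎
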